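# The number of steps needed for finite termination of active set and domain decomposition algorithms for obstacle problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many active set and domain decomposition algorithms solve the linear complementarity problem with an $M$-matrix in finitely many steps. We ask how small this number can be, in the worst case over the right-hand side, for algorithms that get all linear algebra free and make $p\ge n$ sign tests per step, where $n$ is the number of unknowns. For the bilinear finite element Laplacian on a square and the seven-point Laplacian on a cube, every such algorithm needs $\Omega(n/\log p)$ steps to find the exact coincidence set. This order is attained for $n^9\le p\le 2^n$. Suppose the algorithm may also solve obstacle problems exactly, with bounded boundary data, on adaptively chosen subdomains at most $H$ nodes wide, where $H$ is at most nine tenths of the grid width. Then $\Omega(n/(H+\log p))$ steps are still needed. For the five-point Laplacian with mesh size $h$ and polynomially many sign tests per step, we prove the lower bound $\Omega(1/h)$.

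## 1 Introduction

We study the linear complementarity problem (LCP)

$$u\ge0,\qquad F(u)\ge0,\qquad u^TF(u)=0, \tag{1.1}$$

where $F(u)=Au+b$, $A$ is a nonsingular $M$-matrix of order $n$, and $b\in R^n$. Once the coincidence set $N^0=\{i:u_i=0\}$ is known, (1.1) is a linear system.

Many algorithms find $N^0$ in finitely many steps. Chandrasekaran's method [2] uses at most $n$ linear solves, and simple principal pivoting uses at most $2n$ pivots [3]. The primal-dual active set method [4] changes many indices at once. The two-level Schwarz methods of [5, 6] enclose $N^0$ between an inner and an outer approximation, and solve an obstacle subproblem only around the undecided indices. Xie, Sun and Zeng [1] combine these two ideas and prove finite termination. The aim of all this work is to reach the exact solution in a few steps, each consisting of linear solves and smaller obstacle problems that can be treated in parallel.

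The observed iteration counts grow nevertheless. In [1] they are 3, 6, 9 and 11 on four successively finer grids. Papadopoulos and Hintermüller [7] prove that the primal-dual active set method releases nodes from the obstacle one layer at a time. They observe counts proportional to $1/h$, and find that grid sequencing removes this growth in their examples. Such results concern particular algorithms. They leave open whether a better active set rule, coarse grid or decomposition could give termination in a few steps for every $b$.

We show that this is impossible for a large class of algorithms, even for standard discretizations of the Laplacian. An algorithm in this class knows $A$ and may solve any linear systems free of charge. In one step it makes up to $p\ge n$ sign tests on affine functions of $b$. Let $m$ be the number of nodes on a side of the grid. Our results are the following.

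1. For bilinear elements on a square and seven-point differences on a cube, $\Omega(n/\log p)$ steps are necessary (Theorem 3.7). This is the optimal order for $n^9\le p\le2^n$ (Theorem 4.2). Thus polynomial parallelism improves on the worst-case bound of [2] by a logarithmic factor and no more.
2. For the same matrices, allow also exact obstacle solves, with bounded boundary data, on subdomains of width $H\le0.9m$ that may change at every step. Then $\Omega(n/(H+\log p))$ steps are necessary (Theorem 3.7). For $H\ge\log p$, this is the order of the number of interface nodes in a decomposition of width $H$.
3. For the five-point matrix used in [1], $\Omega(m\log m/\log p)$ steps of sign tests are necessary (Theorem 3.7). For polynomial $p$ this is $\Omega(1/h)$.

These bounds rest on no complexity assumption. They concern exact termination for the worst $b$, and the vectors we construct have entries of very different sizes. They are therefore compatible with good behavior on smooth data and with fast approximation algorithms such as [8, 9].

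The main step is to construct exponentially many vectors $b$ that differ in only two or three entries and have different coincidence sets. Deducing a parallel lower bound from a family with few parameters is an idea of Mulmuley [10]. Inductive constructions with separated scales are known for parametric linear programming [11] and for the lasso [12]. Those constructions choose the matrix and use one parameter. Here the matrix is prescribed, and one parameter gives at most $2n+1$ coincidence sets (Remark 2.2). The upper bound adapts the comparison technique of Kane, Lovett and Moran [13].

Section 2 contains preliminaries and defines the class of algorithms. Section 3 proves the lower bounds, and Section 4 proves the upper bound.

## 2 Preliminaries and a general domain decomposition algorithm

Let $N=\{1,\dots,n\}$. We write $v^\pm=\max(\pm v,0)$, use the maximum norm, and take logarithms to base 2. Distinct indices $i,j$ are *adjacent* if $a_{ij}\neq0$.

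We use the following standard facts [14]. Every principal submatrix of $A$ is a nonsingular $M$-matrix. Its inverse is nonnegative, and is positive if the submatrix is irreducible. Problem (1.1) has exactly one solution, and $0\le u\le A^{-1}b^-$.

As in [1], for $J\subseteq N$ and $v\in R^n$ we define $w=G_J(v)$ by

$$w_{N\setminus J}=v_{N\setminus J},\qquad F_J(w)=0,$$

and $w=T_J(v)$ by

$$w_{N\setminus J}=v_{N\setminus J},\qquad \min\{w_J,F_J(w)\}=0 .$$

We consider three discretizations of $-\Delta$ with Dirichlet boundary conditions, omitting positive scale factors. All their nonzero off-diagonal entries are $-1$.

- $A_5$ is the five-point matrix on the $m\times m$ grid, with diagonal 4.
- $A_9$ is the stiffness matrix of bilinear elements on the same grid. Its diagonal is 8, and each node is adjacent to its horizontal, vertical and diagonal neighbors.
- $A_7$ is the seven-point matrix on the $m\times m\times m$ grid, with diagonal 6.

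A set of nodes has *width at most $H$* if the first coordinate takes at most $H$ values on each of its connected components.

**Lemma 2.1** *On an affine space of dimension $d$, any $q$ affine functions produce at most $(2q+1)^d$ sign vectors in $\{-,0,+\}^q$.*

*Proof* Let $\nu(q,d)$ be the maximal number. A new function splits an old cell into at most three parts, and only if its zero hyperplane meets that cell. Hence $\nu(q,d)\le\nu(q-1,d)+2\nu(q-1,d-1)$, with $\nu(0,d)=\nu(q,0)=1$. The bound follows by induction. □

We now describe the algorithms. Their parameters are integers $p\ge n$, $0\le s\le n$, $H\ge0$ and a number $\mu>0$, all of which may depend on $A$.

**Algorithm 2.1** (General scheme) Repeat the following step.

Choose at most $p$ operations of the three kinds below. The choice may depend in any way on $A$ and on the outcomes of earlier steps. Perform the operations in parallel.

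(a) *Sign test.* Choose an affine function of $b$. The outcome is its sign.

(b) *Small obstacle problem.* Choose an LCP with any nonsingular $M$-matrix of order at most $s$ and a right-hand side affine in $b$. The outcome is its coincidence set.

(c) *Subdomain problem.* Choose a set $J$ of width at most $H$ and a vector $v$ affine in $b$, such that $\|v\|\le\mu(1+\|b^-\|)$ whenever this operation is reached. The outcome is the set of zeros of $T_J(v)$ in $J$.

Then either continue, or stop and output a subset of $N$ determined by the outcomes.

The algorithm *solves* $b$ if it outputs the coincidence set of (1.1). Setting $s=0$ excludes (b), and setting $H=0$ excludes (c).

**Remark 2.1** Once the outcome of (b) or (c) is known, the solution of that subproblem is a known affine function of $b$. After $n$ sign tests, so is the minimum or maximum of two affine vectors. Linear operations, including $G_J$, grid transfers and linear coarse corrections, preserve affine dependence and cost nothing. If an algorithm produces $u$ itself, one more step gives $N^0$.

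The scheme therefore contains the primal-dual active set method and policy iteration. It also contains projected relaxation and projected multigrid methods with fixed parameters, with or without grid sequencing, where each layer of simultaneous projections is one step. The Schwarz iterates in [1] decrease from the initial supersolution, so the bound in (c) holds if they start from $A^{-1}b^-$. One iteration of the two-level algorithm of [1] takes a bounded number of steps, with $p=O(n)$ and with $s$ the size of its critical subproblem. For step lengths that depend on $b$, see Remark 3.3.

**Remark 2.2** Since $A_{JJ}^{-1}\ge0$, we have $G_J(0)\le u$ for every $J$, with equality for $J=N\setminus N^0$. Hence each $u_i$ is a nonnegative convex function of $b$. Along a line of right-hand sides it vanishes on an interval, so at most $2n+1$ coincidence sets occur on that line.

## 3 The number of steps of Algorithm 2.1

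We first isolate the building block of the construction. It is a piece of the grid that has several solutions for the same load, none of which can be detected at its exit.

**Definition 3.1** Let $X,Y,X'\subseteq N$ be disjoint, with $|X|=|X'|=d$. The triple $(X,Y,X')$ is a *stage with $q$ states* if there are a set $\Gamma\subseteq Y$ of *gates*, distinct subsets $Z^1,\dots,Z^q$ of $\Gamma$, and a vector $f$ on $Y\cup X'$ such that, for each $Z=Z^k$, the following hold.

(S1) Some vector $z=z^k$ supported in $X\cup Y$ satisfies

$$z=0\ \text{ and }\ Az+f>0\ \text{ on }Z,\qquad z>0\ \text{ on }\Gamma\setminus Z,\qquad Az+f=0\ \text{ on }(Y\cup X')\setminus Z .$$

(S2) If $v$ is supported in $(X\cup Y)\setminus Z$ and $Av=0$ on $(Y\cup X')\setminus Z$, then $v=0$.

A *chain* is a list of disjoint sets $X_0,Y_1,X_1,\dots,Y_L,X_L$ such that each $(X_{t-1},Y_t,X_t)$ is a stage, and nodes in different sets are adjacent only if the sets are consecutive in the list. We denote the union of the sets by $V$ and the number of states of stage $t$ by $q_t$.

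**Lemma 3.1** *Given a chain, for every sufficiently large $\omega$ there is a set $B$ of $q_1q_2\cdots q_L$ right-hand sides with pairwise different coincidence sets. They agree outside $X_0$ and equal $\omega$ outside $V$. Their entries in $V$ do not depend on $\omega$, and their solutions satisfy $u+F(u)>0$.*

*Proof* Let $\sigma=(\sigma_1,\dots,\sigma_L)$ select one state of each stage, and write $Z_t=Z_t^{\sigma_t}$. We construct vectors $v^\sigma$ supported in $V$, and a single vector $\hat f$ on $V\setminus X_0$, such that for all $\sigma$ and $t$

$$
\begin{gathered}
v^\sigma=0\ \text{ and }\ Av^\sigma+\hat f>0\ \text{ on }Z_t,\qquad v^\sigma>0\ \text{ on }\Gamma_t\setminus Z_t,\\
Av^\sigma+\hat f=0\ \text{ on }(Y_t\cup X_t)\setminus Z_t .
\end{gathered}\tag{3.1}
$$

Start with $v^\sigma=0$ and treat $t=L,L-1,\dots,1$ in turn. When stage $t$ is reached, $v^\sigma$ is supported in $X_t$ and the sets after it. By (S2), the square submatrix of $A$ with rows $(Y_t\cup X_t)\setminus Z_t$ and columns $(X_{t-1}\cup Y_t)\setminus Z_t$ is nonsingular. So there is a vector $e^\sigma$, supported in these columns, with $A(v^\sigma+e^\sigma)=0$ in these rows. Replace $v^\sigma$ by

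$$v^\sigma+e^\sigma+\lambda_tz_t^{\sigma_t},$$

and put $\hat f=\lambda_tf_t$ on $Y_t\cup X_t$.

The equations in (3.1) for stage $t$ hold for every $\lambda_t$. By (S1), the strict inequalities hold when $\lambda_t$ is large. There are finitely many $\sigma$, so one $\lambda_t$ serves for all of them. We have changed $v^\sigma$ only on $X_{t-1}\cup Y_t$, which is not adjacent to $Y_{t+1}$ or to any later set. Hence (3.1) remains true for the later stages.

Let $\chi$ be the indicator vector of the nodes of $V$ that are not gates. Choose $K$ so large that every $u^\sigma=v^\sigma+K\chi$ is positive at those nodes, and define

$$b^\sigma=\begin{cases}-Au^\sigma&\text{on }X_0,\\ \hat f-KA\chi&\text{on }V\setminus X_0,\\ \omega&\text{on }N\setminus V,\end{cases}$$

where $\omega>\max_\sigma\|Au^\sigma\|$. By (3.1), $u^\sigma$ is a strictly complementary solution of (1.1) for $b^\sigma$. Its coincidence set is $(N\setminus V)\cup Z_1\cup\dots\cup Z_L$, and this set determines $\sigma$. □

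**Lemma 3.2** *Given a chain, let $\kappa\ge s$ be such that every connected subset of $V$ of width at most $H$ has at most $\kappa$ nodes. If $\omega$ is large enough, depending on $\mu$, then any instance of Algorithm 2.1 solves at most*

$$(2pn2^\kappa+1)^{dr}$$

*members of $B$ within $r$ steps.*

*Proof* Consider an operation (c) performed on some $b\in B$. Let $\tilde v$ equal $v$ outside $J$ and zero on $J$, and put $w=T_{J\cap V}(\tilde v)$. The entries $b_V$ and the vector $b^-$ do not depend on $\omega$. The bound on $v$ therefore gives a bound on $\|w\|$ that is independent of $\omega$, $J$, $v$ and $b\in B$. For large $\omega$ we then have $F(w)>0$ on $J\setminus V$, where $w=0$. Hence $w=T_J(v)$. So on $B$ the operation reduces to independent LCPs on the components of $J\cap V$. Each has at most $\kappa$ unknowns and a right-hand side affine in $b$.

The coincidence set of such an LCP with $k$ unknowns is determined by the signs of $k2^k$ affine functions. Indeed, for each candidate support we solve the corresponding linear system, and test the solution on the support and the residual off it. Thus on $B$ the outcome of any one operation is determined by at most $n2^\kappa$ signs.

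The set $B$ lies in an affine space of dimension $d=|X_0|$. By Lemma 2.1, after any given history the next step has at most $(2pn2^\kappa+1)^d$ outcomes on $B$. Hence at most $(2pn2^\kappa+1)^{dr}$ different outputs occur within $r$ steps. Each is correct for at most one member of $B$. □

It remains to find long chains in the three grids. The next lemma gives a convenient test for (S1).

**Lemma 3.3** *Let $\Gamma=\{g,g'\}$. Suppose that $\delta$ is supported in $X\cup Y$, that $A\delta=0$ on $(Y\cup X')\setminus\Gamma$, and that*

$$\delta_g>0>(A\delta)_g,\qquad \delta_{g'}<0<(A\delta)_{g'}. \tag{3.2}$$

*Then* (S1) *holds for $Z^1=\{g\}$ and $Z^2=\{g'\}$ with a common $f$.*

*Proof* Take $z^1=\delta^-$, $z^2=\delta^+$ and $f=-\min(Az^1,Az^2)$. On $Y\cup X'$ we get $Az^1+f=(A\delta)^-$ and $Az^2+f=(A\delta)^+$. The first is positive exactly at $g$, and the second exactly at $g'$. The conditions on $z^1$ and $z^2$ at the gates follow from (3.2). □

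**Lemma 3.4** *For large $m$, the matrix $A_9$ has a chain with $d=3$ and $\lfloor m/7\rfloor\lfloor(m-11)/4\rfloor$ stages of two states each. A connected subset of $V$ of width at most $H\le0.9m$ has at most $13H$ nodes.*

*Proof* A stage consists of the nodes that carry a number in the following array. Column 0 is $X$, columns 1 to 3 form $Y$, and column 4 is $X'$. The gates $g=(2,1)$ and $g'=(2,4)$ are boxed.

$$
\begin{array}{c|ccccc}
5&9775&\cdot&\cdot&-1&0\\
4&\cdot&484&\boxed{-9}&1&\cdot\\
3&-5337&-575&18&\cdot&0\\
2&\cdot&278&-34&-1&\cdot\\
1&8144&\cdot&\boxed{8}&\cdot&0\\
0&\cdot&\cdot&\cdot&1&\cdot\\ \hline
&0&1&2&3&4
\end{array}
$$

Let $\delta$ have the displayed values and vanish elsewhere. At every node of $Y\cup X'$ other than the gates, eight times the value equals the sum of the eight neighboring values. Moreover $(A\delta)_g=-180$ and $(A\delta)_{g'}=1$. Lemma 3.3 gives (S1).

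Let $v$ be as in (S2). We list the values in each column from bottom to top. The equations in column 4 force $v=\alpha(1,-1,1,-1)$ in column 3 for some $\alpha$. Those in column 3 then force $v=\alpha(8,-34,18,-9)$ in column 2. One gate value is zero, so $\alpha=0$. If $x_2,x_3,x_4$ are the values in column 1, the equations in column 2 are

$$x_2=0,\qquad x_2+x_3=0,\qquad x_2+x_3+x_4=0,\qquad x_3+x_4=0,$$

with either the first or the last omitted. In both cases $x=0$. The values in column 0 then satisfy $y_1+y_3=y_3=y_3+y_5=0$, so they vanish too. This proves (S2).

Both properties persist if we move $X$ backwards along three mutually nonadjacent induced paths that end in column 0. Indeed, the equation at each node of such a path determines the value at its predecessor uniquely.

Now place $\lfloor(m-11)/4\rfloor$ stages end to end in a band of six rows, leaving a margin of five columns on each side. Stack $\lfloor m/7\rfloor$ bands with one empty row between neighbors, and reflect every second band from left to right. Suppose a band in rows 0 to 5 ends on the right in column $x$. Join it to the next band by the three polygonal paths

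$$(x,5-2e),\ (x+2e,5-2e),\ (x+2e+1,6-2e),\ (x+2e+1,7+2e),\ (x+2e,8+2e),\ (x,8+2e),$$

where $e=0,1,2$. These paths are induced and mutually nonadjacent, and we include them in the first stage of the next band. Turns on the left are their mirror images. The result is a chain.

For large $m$, a connected subset of width at most $0.9m$ misses one of the two margins. It therefore lies in two neighboring bands and the turn between them, which together occupy 13 rows. □

For the other two matrices we use rings. A *ring* is an induced cycle made of four paths, each with an inner node, that join each node of $X=\{i,i'\}$ to each node of $X'=\{j,j'\}$.

**Lemma 3.5** *For a symmetric $M$-matrix, every ring is a stage with two states, with $Y$ the set of inner nodes of its paths. For large $m$, the matrix $A_7$ has a chain of $\Omega(n)$ rings in which every connected subset of width at most $H\le0.9m$ has $O(H)$ nodes.*

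*Proof* Let $g$ and $g'$ be the neighbors of $j$ on the paths from $i$ and $i'$, respectively. Prescribe

$$\delta_i>0>\delta_{i'},\qquad \delta_g=\varepsilon/|a_{jg}|,\qquad \delta_{g'}=-\varepsilon/|a_{jg'}|,\qquad\delta_j=\delta_{j'}=0,$$

and solve $A\delta=0$ at the other nodes of $Y$. Then $(A\delta)_j=0$. Inside the two paths to $j'$, the vector $\delta$ has the strict signs of $\delta_i$ and $\delta_{i'}$, respectively. We can therefore choose the ratio $\delta_i/\delta_{i'}$ so that $(A\delta)_{j'}=0$. For $\varepsilon=0$, the value preceding $g$ is positive and the value preceding $g'$ is negative, so $(A\delta)_g<0<(A\delta)_{g'}$. Thus (3.2) holds for small $\varepsilon>0$.

For (S2), we may assume by symmetry that $Z=\{g'\}$. The equation at $j$ gives $v_g=0$. Going backwards along the path through $g$, we find that $v$ vanishes on it, including at $i$. The path from $i$ to $j'$ now has zero end values, so $v$ vanishes on it. Going backwards from the equation at $j'$, we find that $v$ vanishes on the path from $i'$ to $j'$. Finally, the path from $i'$ to $g'$ has zero end values. Hence $v=0$.

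To build the chain, divide the grid into cubes of a constant side $c_0$, discarding the remainder. Order the cubes in a snake that runs back and forth in the first coordinate direction, so that consecutive cubes share a face. Cube $t$ will contain $X_t$. On the face shared by cubes $t-1$ and $t$, mark four points in fixed positions, one for each path of ring $t$. Inside a cube we must join each of two points to four marked points (two in the first and last cube), by arcs that are otherwise disjoint.

In a unit cube this can be done with axis-parallel polygonal arcs having rational corners. First reserve short end segments for all the arcs, and then draw the arcs one at a time. This is possible because the complement of finitely many segments in an open three-dimensional cube is open and connected. There are finitely many choices of entry and exit face, so one common denominator serves for all of them. Take $c_0$ to be twice this denominator. The factor two ensures that grid nodes on the arcs are adjacent only along the arcs. We obtain a chain of $\lfloor(m-1)/c_0\rfloor^3-1$ rings.

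For large $m$, a connected subset of width at most $H\le0.9m$ cannot contain turns of the snake on both sides of the grid. It lies in two rows of cubes, and so has at most $2(c_0+1)^2H$ nodes. □

The five-point graph is planar, and there we nest the rings. This gives only $O(m)$ rings, but each can be given $\Omega(m)$ states.

**Lemma 3.6** *Let $k=\lfloor(m-3)/24\rfloor$. For large $m$, the matrix $A_5$ has a chain with $d=2$ and $k$ stages, each with at least $k/4$ states.*

*Proof* We first describe the sets. For an integer $r\ge1$, consider the polygonal paths

$$
\begin{aligned}
P&:\ (r,0),\ (r,r+2),\ (0,r+2),\\
Q&:\ (r,0),\ (r+1,0),\ (r+1,-r-1),\ (0,-r-1),\ (0,-r-2).
\end{aligned}
$$

The four paths $\pm P,\pm Q$ meet only at their ends. They join $i=(r,0)$ and $i'=-i$ to $j=(0,r+2)$ and $j'=-j$. For $t=0,\dots,k-1$, take this figure with $r=k+2t$ and rotate it counterclockwise through $t$ right angles.

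In the coordinates of figure $t$, each of its points has norm at most $r+1$, or satisfies $|y|=r+2$, $|x|\le r$ and $xy\ge0$. Each point of figure $t+1$ has norm at least $r+3$, or satisfies $|y|=r+2$ and $xy\le0$. The points of later figures have norm at least $r+4$. So different figures meet only at the common ends of consecutive ones.

Enlarge the drawing by the factor 4, which turns the figures into rings. In each ring, choose $k$ of the original horizontal unit edges of the rotated path $P$, and $k$ of those of $Q$. Add the node directly above the midpoint of each chosen edge. These added nodes are the gates. They have the form $(4x+2,4y+1)$, so each is adjacent to exactly one other node of the construction. Everything fits into a square with $24k+3$ nodes on a side.

Fix a ring and number the gates on $P$. For $0\le l\le k$, let $y^l$ equal 1 at $i$, satisfy $Ay^l=0$ at the inner nodes of $P$ and at the first $l$ gates, and vanish elsewhere. We call these $l$ gates open. The vector $y^l$ is positive at the inner nodes and at the open gates.

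Eliminating the open gates leaves a tridiagonal matrix $D_l$ with off-diagonal entries $-1$ and diagonal entries $4$ or $15/4$. The value of $y^l$ next to $j$ is $\alpha_l=1/\det D_l$. Opening the next gate, attached at the node $\ell$, multiplies the determinant by $1-\frac14(D_l^{-1})_{\ell\ell}$. Since $(D_l)_{\ell\ell}=4$ and $\lambda_{\min}(D_l)\ge7/4$, we have $\frac14\le(D_l^{-1})_{\ell\ell}\le\frac47$. Thus

$$\frac{16}{15}\le\frac{\alpha_{l+1}}{\alpha_l}\le\frac76. \tag{3.3}$$

Define $\beta_l$ in the same way for $Q$. It also satisfies (3.3). As $Q$ has eight more nodes than $P$, we have $1<\alpha_0/\beta_0\le4^8$.

We can prescribe when the gates open. Given $0=\xi_0<\xi_1<\dots<\xi_k<\xi_{k+1}=\infty$, let $y(\xi)$ be continuous, with $y(0)=0$ and derivative $y^l$ on $(\xi_l,\xi_{l+1})$. At gate $l$, let $f$ be the value of $y(\xi_l)$ at the neighbor of that gate. Put $f=0$ at all nodes that are not gates. Then at gate $l$ we have $y=0<Ay+f$ for $\xi<\xi_l$, and $y>0=Ay+f$ for $\xi>\xi_l$. Do the same on $Q$, with its own opening points. Let $\varphi(\xi)$ and $\psi(\xi)$ be the resulting values next to $j$ and $j'$.

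Complete these values to a vector $z$ by putting $z_{i'}=-\eta$ and solving $Az=0$ inside $-P$ and $-Q$. Then

$$(Az)_j=\beta_0\eta-\varphi(\xi),\qquad (Az)_{j'}=\alpha_0\eta-\psi(\xi).$$

Both vanish for a suitable $\eta$ exactly when

$$\theta(\xi):=\alpha_0\varphi(\xi)-\beta_0\psi(\xi)=0 .$$

So every zero of $\theta$ that is not an opening point gives (S1), with $Z$ the set of gates not yet open. If $l$ gates on $P$ and $l'$ gates on $Q$ are open, the slope of $\theta$ is $\alpha_0\alpha_l-\beta_0\beta_{l'}$. Up to sign, this is the determinant of the two homogeneous equations at $j$ and $j'$ in the unknowns $v_i$ and $v_{i'}$. Hence (S2) holds whenever the slope is nonzero.

It remains to make $\theta$ oscillate. The ratio $\rho=\alpha_0\alpha_l/(\beta_0\beta_{l'})$ starts in $(1,4^{16}]$, so $\theta>0$ for small $\xi>0$. Open gates on $Q$ until $\rho<1$, at points so close together that $\theta$ stays positive. Then open nothing until $\theta$ has become negative. Next open gates on $P$ in the same manner until $\rho>1$, wait until $\theta$ is positive, and repeat.

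Each phase gives a zero with nonzero slope and a new set $Z$. By (3.3), the first phase uses at most 344 gates, because $(16/15)^{344}>4^{16}$. Each later phase uses at most three, because $(16/15)^3>7/6$. Unused gates are opened after the last phase. For large $k$ there are at least $k/4$ phases. □

**Theorem 3.7** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $p\ge n$, $0\le s\le n$ and $\mu>0$, and consider any instance of Algorithm 2.1 that solves every $b$.*

(a) *If $A=A_9$ or $A=A_7$, and $H\le0.9m$, then for some $b$ the number of steps is at least*

$$\frac{c\,n}{\log p+s+H}.$$

(b) *If $A=A_5$ and $H=0$, then for some $b$ the number of steps is at least*

$$\frac{c\,m\log m}{\log p+s}.$$

*In each case $b$ can be taken from a finite set that depends only on $A$ and $\mu$. Its members have strictly complementary solutions, and agree except at three nodes for $A_9$ and two nodes for $A_7$ and $A_5$.*

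*Proof* Apply Lemma 3.1 to the chains of Lemmas 3.4–3.6. If all members of $B$ are solved within $r$ steps, then Lemma 3.2, together with $d\le3$ and $n\le p$, gives

$$\log|B|\le3r(2\log p+\kappa+2).$$

For $A_9$ and $A_7$ we have $\log|B|=\Omega(n)$, and we may take $\kappa=s+O(H)$. For $A_5$ we have $\log|B|\ge k\log(k/4)=\Omega(m\log m)$, and we may take $\kappa=s$. □

**Remark 3.1** Take $A=A_9$ or $A_7$, and let $p$ be polynomial in $n$. Consider a Schwarz method on two overlapping slabs of width at most $0.9m$. However it is accelerated by linear corrections and sign tests, it needs $\Omega(1/h)$ steps to terminate in two dimensions and $\Omega(1/h^2)$ in three, in the worst case. If the two-level algorithm of [1] always stops within $r$ iterations, with critical subproblems of size at most $s$, then $r(s+\log n)=\Omega(n)$. The same holds for every other rule for choosing the critical set within Algorithm 2.1.

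**Remark 3.2** Randomization does not change the order of the bounds. Averaging Lemma 3.2 over the random choices shows that some $b\in B$ is solved within $r$ steps with probability at most $(2pn2^\kappa+1)^{dr}/|B|$.

**Remark 3.3** Step lengths or matrices that depend rationally on the iterates lead to polynomial sign tests. Suppose that $s=H=0$ and that step $k$ tests $p$ polynomials in $b$ of degree at most $p^k$. In a fixed dimension $d$, any $p$ polynomials of degree at most $\Delta$ have $O((p\Delta)^d)$ sign vectors [15]. The count in Lemma 3.2 then gives $\log|B|=O(r^2\log p)$. So $\Omega(\sqrt{n/\log p})$ steps are still necessary for $A_9$ and $A_7$.

## 4 Sharpness of the bound

We now show that Theorem 3.7(a) has the right order when $s=H=0$. The argument is that of Kane, Lovett and Moran [13], with the sample size chosen to reduce the number of parallel steps.

For a list $S$ of linear forms, *testing $S$* means finding the signs of $\ell(b)\pm\ell'(b)$ for all $\ell,\ell'\in S$. This includes the signs of the forms themselves. We say that $S$ *determines* a form at $b$ if the form has the same sign at all vectors for which the test has the same outcome as at $b$. Enlarging $S$ preserves this property.

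**Lemma 4.1** [13] *Consider $D$ linear forms on $R^n$ with integer coefficients of modulus at most $W$. If $2^{D-1}>(4DW+1)^n$, then at every $b$ one of them is determined by the others.*

*Proof* After changing signs and reordering, we have $0\le\ell_1(b)\le\dots\le\ell_D(b)$. Put $e_i=\ell_{i+1}-\ell_i$. The $2^{D-1}$ subset sums of the $e_i$ take at most $(4DW+1)^n$ values, so two of them coincide. Hence $e_j=\sum_{i<j}\gamma_ie_i$ for some $j$ and some $\gamma_i\in\{-1,0,1\}$. It follows that

$$\ell_{j+1}=\ell_1+\sum_{i<j}(1+\gamma_i)e_i .$$

Every term on the right is nonnegative at $b$, and testing $\ell_1,\dots,\ell_j$ reveals its sign. This fixes the sign of $\ell_{j+1}$. □

**Theorem 4.2** *For every $a\ge2$ there is $n_0$ with the following property. If $A$ is a nonsingular integer $M$-matrix of order $n\ge n_0$ with $\|A\|\le a$, and $p\ge n^9$, then some instance of Algorithm 2.1 with $s=H=0$ solves every $b$ in at most $1+40n/\log p$ steps.*

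*Proof* For $J\subseteq N$ let $w=G_J(0)$, and consider the linear forms in $b$

$$\det(A_{JJ})\,w_i\quad(i\in J),\qquad \det(A_{JJ})\,F_i(w)\quad(i\notin J).$$

There are at most $n2^n\le4^n$ such forms, and their signs determine $N^0$. By Cramer's rule their nonzero coefficients are minors of $A$ up to sign, so they are integers of modulus at most $a^n$. Lemma 4.1 applies with $D=O(n^2)$.

Let $U$ be the set of forms whose signs are still unknown, and let $R=\lceil p^{1/20}\rceil$. We claim that one step can reduce $|U|$ by the factor $R$ for every $b$.

Fix $b$, and draw $2DR+1$ forms from $U$ independently and uniformly. By Lemma 4.1, fewer than $D$ of them are undetermined by the others. By symmetry, the last one is undetermined by the first $2DR$ with probability less than $1/(2R)$. By Markov's inequality, a sample of $2DR$ forms therefore leaves more than $|U|/R$ forms undetermined with probability less than $1/2$. For the union of $K$ independent samples, this probability is less than $2^{-K}$.

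Whether a sample succeeds depends on $b$ only through the signs of all sums and differences of two forms. By Lemma 2.1, there are at most $(4\cdot16^n+1)^n$ such sign vectors. So for some $K=O(n^2)$, a single union of $K$ samples succeeds for all $b$. It contains $O(n^4R)$ forms. Testing it takes

$$O(n^8p^{1/10})=O(p^{89/90})$$

sign tests, which is at most $p$ for large $n$. This proves the claim.

No form is left after $r$ steps once $R^r>4^n$, and the stated bound follows. □

Theorem 4.2 counts steps only, and does not bound the work needed to choose the tests. Table 1 collects the results for algorithms that use sign tests alone.

**Table 1 Optimal worst-case number of steps for $s=H=0$ and $p=n^C$, with $C\ge9$ fixed**

| Matrix | Lower bound | Upper bound |
|---|---|---|
| Bilinear elements on a square | $\Omega(n/\log n)$ | $O(n/\log n)$ |
| Seven-point differences on a cube | $\Omega(n/\log n)$ | $O(n/\log n)$ |
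| Five-point differences on a square | $\Omega(\sqrt n)$ | $O(n/\log n)$ |

**Concluding remark** For two standard discretizations of the obstacle problem, exact termination by linear solves and polynomially many sign tests per step takes a nearly linear number of steps in the worst case. Two questions remain open. The first is the optimal order for $A_5$. Planarity alone does not explain the gap in Table 1. A chain of $L$ rings with one inner node on each path is a planar graph with $6L+2$ nodes, and Lemmas 3.1, 3.2 and 3.5 give the bound $\Omega(n/\log p)$ for every symmetric $M$-matrix with this graph. The second question is whether the dependence on $s$ and $H$ in Theorem 3.7(a) can be attained.
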